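# Worst-Case Lower Bounds for Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian prediction with a Gaussian process prior has log loss regret at most $\frac12\|f\|_K^2+\frac12\log|\boldsymbol I+c\boldsymbol K|$, where $c$ is the largest curvature of the negative log likelihood. We prove a converse for every likelihood which is positive, continuous, and bounded in the latent value. No online strategy, Bayesian or not, satisfies this bound for all kernels with a smaller constant in place of $c$, even up to an additive $o(T)$. If $c$ is infinite, no constant works. We then consider a learner who is given the inputs in advance. For finite $c$, this learner can lower the constant if and only if the maximal Fisher information is smaller than $c$. Consequently, among additive noise models of finite curvature, only the Gaussian allows the minimax penalized regret to be attained online. For a class of symmetric log-concave noise densities we find the best constant with known inputs exactly. For Laplace noise it is $\pi/2$, while online it is infinite.

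## 1 Introduction

Consider a learner who, in each of $T$ rounds, sees an input $x_t$, announces a density for the label $y_t$, and pays the negative logarithm of that density at the true label. The data are arbitrary. The learner competes with functions $f$ in the reproducing kernel Hilbert space of a kernel $K$, where $f$ predicts with a fixed likelihood $P(\cdot|f(x_t))$.

Extending Kakade and Ng [2004], Kakade, Seeger and Foster [2005] showed that the Bayesian strategy with a Gaussian process (GP) prior has regret at most

$$\tfrac12\|f\|_K^2+\tfrac12\log|\boldsymbol I+c\boldsymbol K| \tag{1}$$

against every $f$ (see also Seeger et al. [2008]). Here $\boldsymbol K$ is the kernel matrix of the inputs, and $c$ bounds $-\frac{d^2}{du^2}\log P(y|u)$. For Gaussian regression they showed that the bound is an identity, and that the Bayesian strategy is minimax even among learners who know all the inputs beforehand.

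The likelihood enters (1) only through $c$, and for other likelihoods this constant looks wasteful. It is set by the least favorable label, however improbable that label is, whereas classical minimax regret involves the Fisher information, which averages over labels [Rissanen, 1996]. Indeed, Takeuchi and Barron [2024] show that Bayes mixtures over a non-exponential family fail to be asymptotically minimax because of this discrepancy, and they repair the failure by tilting the likelihood. One would therefore expect a better strategy to lower $c$.

Our main result is that no online strategy can do so for all kernels. For every likelihood satisfying the mild conditions of Section 2 and every $a<c$, each online strategy violates (1), with $a$ in place of $c$, by $\Omega(T)$. The hard sequences use the linear kernel on a ball whose radius depends on $a$ but not on $T$. Thus a bound on the curvature is necessary for (1), as well as sufficient.

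Our second contribution is to determine when this obstruction comes from not knowing the inputs. Let $a_{\rm on}$ and $a_{\rm fix}$ be the best constants in (1) for online learners and for learners with known inputs, and let $J$ be the maximal Fisher information. For finite $c$ we prove that $a_{\rm fix}<c$ exactly when $J<c$. We also compute $a_{\rm fix}$ for several robust noise models. Some examples follow.

| Likelihood | $J$ | $a_{\rm fix}$ | $a_{\rm on}=c$ |
|---|---|---|---|
| Gaussian noise, unit variance | $1$ | $1$ | $1$ |
| Logistic regression | $1/4$ | $1/4$ | $1/4$ |
| Probit regression | $2/\pi$ | in $[J,c)$ | $1$ |
| Student $t_\nu$ noise | $\frac{\nu+1}{\nu+3}$ | in $[J,c)$ | $\frac{\nu+1}{\nu}$ |
| Logistic noise | $1/3$ | $\pi/8$ | $1/2$ |
| Laplace noise | $1$ | $\pi/2$ | $\infty$ |

Advance knowledge has been studied in other forms. Bartlett et al. [2013] determine which one-dimensional exponential families have minimax strategies that do not depend on the horizon. Qian et al. [2024] separate known from unknown inputs for clipped linear regression under the square loss. Liu et al. [2024] express minimax log loss regret with adaptive inputs as a contextual Shtarkov sum, and our proof can be read as a lower bound on a weighted sum of this kind. Lower bounds for logistic regression, where $J=c$, are given by Shamir [2020]. We know of no earlier result identifying the best constant in (1) when $J<c$.

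Section 2 fixes the model, Section 3 proves the lower bound, and Section 4 compares it with the minimax regret for known inputs.

## 2 Gaussian Process Models and Penalized Regret

The label space $\mathcal Y$ is either countable, with counting measure $\mu$, or $\mathbb R$, with Lebesgue measure $\mu$. **Throughout, $P(y|u)$ is positive, jointly continuous, and bounded in $u\in\mathbb R$ for each $y$.** Write $\ell_y(u)=\log P(y|u)$. The *curvature* $c\in[0,\infty]$ is the least number such that $\ell_y(u)+cu^2/2$ is convex for every $y$, with $c=\infty$ if there is none. For smooth likelihoods, $c=\sup_{y,u}(-\ell_y''(u))$.

An *online strategy* knows the likelihood, the kernel and $T$. It consists of measurable conditional densities $Q(y_t|\boldsymbol x_{\le t},\boldsymbol y_{<t})$, whose product we denote by $Q(\boldsymbol y|\boldsymbol x)$. A *fixed-design strategy* may choose any density $Q(\cdot|\boldsymbol x)$ on $\mathcal Y^T$ after seeing all of $\boldsymbol x$. In both cases the *penalized regret* is

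$$R(Q;\boldsymbol x,\boldsymbol y)=\log\frac{M(\boldsymbol y)}{Q(\boldsymbol y|\boldsymbol x)},\qquad M(\boldsymbol y)=\sup_{f}\ e^{-\|f\|_K^2/2}\prod_{t=1}^TP(y_t|f(x_t)).$$

We define $a_{\rm on}$ as the infimum of those $a>0$ such that, for every kernel and every $T$, some online strategy satisfies

$$R(Q;\boldsymbol x,\boldsymbol y)\le\tfrac12\log|\boldsymbol I+a\boldsymbol K|\quad\text{for all }\boldsymbol x,\boldsymbol y. \tag{2}$$

The constant $a_{\rm fix}\le a_{\rm on}$ is defined in the same way with fixed-design strategies.

By the representer theorem, $M$ depends only on $\boldsymbol K$. When the inputs are fixed, we may therefore factor $\boldsymbol K=\boldsymbol X\boldsymbol X^\top$, identify $x_t$ with the $t$-th row of $\boldsymbol X$, and take $f(x)=\theta\cdot x$ with norm $\|\theta\|$. Note that $|\boldsymbol I+a\boldsymbol K|=|\boldsymbol I+a\boldsymbol X^\top\boldsymbol X|$.

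**Theorem 2.1:** *[Kakade, Seeger and Foster, 2005] If $c<\infty$, the Bayesian strategy with the GP prior satisfies (2) with $a=c$.*

We include a proof because we do not assume differentiability.

**Proof:** Let $L(\theta)=\sum_t\ell_{y_t}(\theta\cdot x_t)-\|\theta\|^2/2$ on $\mathbb R^n$ and $\boldsymbol A=\boldsymbol I+c\boldsymbol X^\top\boldsymbol X$. Convexity gives $L(\theta+v)+L(\theta-v)\ge2L(\theta)-v^\top\boldsymbol Av$. Averaging over $\pm v$, the Bayesian density is $(2\pi)^{-n/2}\int e^{L(\theta+v)}dv\ge e^{L(\theta)}|\boldsymbol A|^{-1/2}$. $\square$

## 3 Worst-Case Lower Bounds

We state the main result, discuss it, and then prove it by reduction to a one-dimensional estimation problem.

**Theorem 3.1:** *Let $0<a<c\le\infty$. There are positive constants $\delta,\kappa,N,d_0$, depending only on $a$ and the likelihood, with the following property. Let $d\ge d_0$ and $T\ge Nd$, and let $K$ be the linear kernel on the ball of radius $\kappa$ in $\mathbb R^{d+1}$. For every online strategy $Q$ there is a sequence, with at most $Nd$ nonzero inputs, on which*

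$$R(Q;\boldsymbol x,\boldsymbol y)\ \ge\ \tfrac12\log|\boldsymbol I+a\boldsymbol K|+\delta d .$$

Taking $d=\lfloor T/N\rfloor$ and using Theorem 2.1 gives the following.

**Corollary 3.2:** *We have $a_{\rm on}=c$. This remains true if an additive $o(T)$ term is allowed in (2), even for the single kernel $K(x,x')=x\cdot x'$ on the space of square-summable sequences.*

### 3.1 Interpretation

On the sequences of Theorem 3.1, $\log|\boldsymbol I+a\boldsymbol K|\le a\operatorname{tr}\boldsymbol K\le a\kappa^2Nd$. The excess $\delta d$ is thus at least a fixed fraction of the determinant term. This holds also when $d=o(T)$, where that term is sublinear.

The proof treats the determinant as a budget. An input of size $h$ costs $h^2$, and (2) implies, roughly, that the total cost $S$ cannot buy precision greater than $aS$ about a parameter. A typical label buys precision at the rate of the Fisher information, but some rare runs of labels buy it at a rate close to $c$. The adversary repeats an experiment until such a run occurs. Each attempt is far larger than the previous one, so the failures account for a negligible share of the final cost. The idea is related to sampling to a foregone conclusion [Anscombe, 1954].

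The theorem has two limits. The radius $\kappa$ depends on $a$, so it makes no claim about a prescribed bounded kernel. It also concerns bounds with the coefficient $\frac12$ of (1). For finite $c$, a smaller constant can always be bought with a larger coefficient, since $\log|\boldsymbol I+c\boldsymbol K|\le\frac ca\log|\boldsymbol I+a\boldsymbol K|$.

### 3.2 The One-Dimensional Case

We first extract a smooth binary experiment from the likelihood. Since $a<c$, some continuous function $\ell_{y_0}(u)+au^2/2$ fails to be midpoint convex. So for some $v$ and $r$,

$$P(y_0|v-r)\,P(y_0|v+r)\,e^{ar^2}<P(y_0|v)^2. \tag{3}$$

Let $A=\{y_0\}$ if $\mathcal Y$ is countable, and otherwise let $A$ be a short interval around $y_0$. Let $\rho$ be a smooth density supported on a short interval around $0$, and put

$$G(u)=\int\rho(\zeta)\,P(A|u+\zeta)\,d\zeta\in(0,1].$$

As the intervals shrink, $G(u)/\mu(A)\to P(y_0|u)$. We fix them so that (3) holds with $G$ in place of $P(y_0|\cdot)$. Since $G$ is smooth, there is then a point $u_0$ with

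$$\bar c:=-(\log G)''(u_0)>a .$$

A *probe* $(o,h)$ of an unknown real number $w$ draws $\zeta\sim\rho$ and observes a label from $P(\cdot|o+\zeta+hw)$. It *succeeds* if the label lies in $A$, which has probability $G(o+hw)$. Its *cost* is $h^2$.

A *filter* is a finite list of probes $(o_j,h_j)$ together with a shift $z_0$. Its cost is $\sum_jh_j^2$. Applied to an unknown $z$, it *accepts* if all its probes succeed, which has probability $F(z)=\prod_jG(o_j+h_jz)$. If $z$ is random, the *output* of the filter is the law of $z-z_0$ given acceptance.

Since $F$ is positive, bounded and continuous, the acceptance probability and the output are weakly continuous in the law of $z$. Applying a second filter to $z-z_0$ gives another filter, and the costs add. The first lemma says that filters buy precision at rate $\bar c$.

**Lemma 3.3:** *For every $\lambda_0>0$ there is $b>0$ such that, for each integer $k\ge1$, the law $\mathcal N(0,1/(\lambda_0+k\bar cb))$ is a weak limit of outputs of filters of cost $kb$ applied to $\mathcal N(0,1/\lambda_0)$.*

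**Proof:** Let $\beta=(\log G)'(u_0)$ and $\chi(s)=\log G(u_0+s)-\log G(u_0)-\beta s$. Then $\chi(s)=-\bar cs^2/2+o(s^2)$ near zero. Because $G\le1$, there is $C>0$ with $\chi(s)\le Cs^2$ for all $s$. Set $b=\lambda_0/(4C)$.

Let $\lambda\ge\lambda_0$. For an integer $m$, put $h=\sqrt{b/m}$ and $z_0=m\beta h/\lambda$. Consider the filter with shift $z_0$ and $m$ copies of the probe $(u_0-hz_0,h)$. It costs $b$, and its output on $\mathcal N(0,1/\lambda)$ has density proportional to

$$e^{-\lambda(z+z_0)^2/2}\,G(u_0+hz)^m\ \propto\ \exp\{-\lambda z^2/2+m\chi(hz)\}.$$

The right side is at most $e^{-\lambda_0z^2/4}$, and it tends to $e^{-(\lambda+\bar cb)z^2/2}$ as $m\to\infty$. By dominated convergence, the outputs tend to $\mathcal N(0,1/(\lambda+\bar cb))$.

Now let $\mathcal C_k$ be the weak closure of the outputs of filters of cost $kb$ on $\mathcal N(0,1/\lambda_0)$. By continuity, each filter of cost $b$ maps $\mathcal C_k$ into $\mathcal C_{k+1}$. Since $\mathcal C_{k+1}$ is closed, the claim follows by induction. $\square$

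These filters may accept with very small probability. Repetition removes this defect.

**Lemma 3.4:** *There is a randomized sequential procedure which makes a bounded number of probes, with $|o|$ and $|h|$ bounded, and then either gives up or reports an interval $\mathcal I$, such that for $w\sim\mathcal N(0,1)$,*

$$\Lambda:=\mathbb E\left[\frac{\sqrt{2\pi}\ \mathbf 1\{w\in\mathcal I\}}{|\mathcal I|\sqrt{1+aS}}\right]>1 .$$

*Here $S$ is the total cost of the probes made, $|\mathcal I|$ is the length of $\mathcal I$, and the integrand is zero if the procedure gives up.*

**Proof:** Fix $\gamma>1$ with $\gamma^2<\sqrt{\bar c/a}$, and fix $\bar w$ with $\Pr(|w|<\bar w)>1/\gamma$.

*A preliminary estimate.* As $G$ is not constant, there are $u_1$ and $\eta>0$ such that $H(w)=G(u_1+\eta w)$ has nonvanishing derivative on $[-\bar w,\bar w]$. On this interval $V=H(1-H)/H'^2$ is positive and continuous. Let $1/\lambda_0$ be its maximum.

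Make $n$ probes $(u_1,\eta)$, and let $\tilde w\in[-\bar w,\bar w]$ be the point where $H$ is closest to the success frequency. For fixed $|w|<\bar w$, the central limit theorem and the delta method give $\sqrt n(w-\tilde w)\Rightarrow\mathcal N(0,V(w))$. Add to $\tilde w$ fresh Gaussian noise of variance $(1/\lambda_0-V(\tilde w))/n$, and clip the result to $[-\bar w,\bar w]$. The resulting estimate $\hat w$ satisfies

$$\sqrt n(w-\hat w)\Rightarrow\mathcal N(0,1/\lambda_0)\qquad\text{for each fixed }|w|<\bar w. \tag{4}$$

*The filter.* Take $b$ from Lemma 3.3, and write $\lambda=\lambda_0+k\bar cb$ and $B=\eta^2+kb$. Since $\lambda/B\to\bar c$, we can fix $k$ with $\sqrt{\lambda/(aB)}>\gamma^2$. The density of $\mathcal N(0,1/\lambda)$ at zero is $\sqrt{\lambda/2\pi}$. Hence there are $\epsilon>0$ and a filter of cost $kb$ whose output on $\mathcal N(0,1/\lambda_0)$ gives $[-\epsilon,\epsilon]$ a mass $q$ with

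$$\frac{\sqrt{2\pi}\,q}{2\epsilon\sqrt{aB}}>\gamma^2. \tag{5}$$

This filter is fixed from now on.

*One trial.* A trial of size $n$ computes $\hat w$ from $n$ fresh probes and applies the filter to $z=\sqrt n(w-\hat w)$. That is, it makes the probes $(o_j-h_j\sqrt n\,\hat w,\ h_j\sqrt n)$ of $w$. The whole trial costs $Bn$. If the filter accepts, the trial reports

$$\mathcal I=\hat w+n^{-1/2}[z_0-\epsilon,\ z_0+\epsilon].$$

Fix $|w|<\bar w$ and let $n\to\infty$. By (4) and weak continuity, the acceptance probability tends to a positive limit. The probability that $w\in\mathcal I$ given acceptance tends to $q$, because the limiting output has a density.

*Repetition.* For a large integer $L$, run trials of sizes $L,L^2,L^3,\ldots$ until one accepts. If that trial has size $n$, then $S\le BnL/(L-1)$. For large $L$ we therefore have $1+aS\le\gamma^2aBn$, and so

$$\Lambda\ge\frac{\sqrt{2\pi}}{2\epsilon\gamma\sqrt{aB}}\,\Pr(w\in\mathcal I).$$

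Given $w$, the trials are independent. For fixed $|w|<\bar w$ and large $L$, some trial accepts almost surely. Moreover, $\Pr(w\in\mathcal I\mid w)$ is an average of the conditional coverage probabilities of trials of size at least $L$, so it tends to $q$ as $L\to\infty$. Fatou's lemma gives $\liminf_L\Pr(w\in\mathcal I)\ge q/\gamma$. By (5), we can fix $L$ with $\Lambda>1$.

By monotone convergence, $\Lambda>1$ still holds if we give up after a sufficiently large fixed number of trials. The number of probes is then bounded. So are their parameters, because $|\hat w|\le\bar w$. $\square$

### 3.3 Proof of Theorem 3.1

We run $d$ copies of this procedure, with all the offsets carried by one extra coordinate. The passage from regret to estimation is a change of measure, as in the conversion of regret bounds to confidence sets [Clerico et al., 2025].

Let $N$ bound the number of probes in Lemma 3.4, and let $e_0,\ldots,e_d$ be the standard basis of $\mathbb R^{d+1}$. Copy $i$ occupies the $i$-th block of $N$ rounds. When it calls for a probe $(o,h)$, the adversary draws $\zeta\sim\rho$ and presents the input

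$$x=(o+\zeta)e_0+he_i .$$

All unused rounds have input $0$. The norms of the inputs are bounded by a constant $\kappa$ independent of $d$.

Let $\omega$ collect the adversary's internal randomness. For fixed $\omega$, each input is a function of the earlier labels. Because $Q$ is online, integrating out $y_T,\ldots,y_1$ in turn gives

$$\int Q(\boldsymbol y\,|\,\boldsymbol x(\boldsymbol y,\omega))\,d\mu(\boldsymbol y)=1. \tag{6}$$

Let $S_i$ and $\mathcal I_i$ be the cost and the interval of copy $i$. Hadamard's inequality, applied to $\boldsymbol I+a\boldsymbol X^\top\boldsymbol X$, gives

$$|\boldsymbol I+a\boldsymbol K|\le(1+a\kappa^2Nd)\prod_{i=1}^d(1+aS_i).$$

Let $\Delta$ be the supremum of $R-\frac12\log|\boldsymbol I+a\boldsymbol K|$ over the sequences this adversary can produce. We may assume that $\Delta<\infty$. Write $\varphi$ for the standard normal density. Comparing with $\theta=(1,w_1,\ldots,w_d)$, we obtain for all $\boldsymbol y,\omega,\boldsymbol w$ that

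$$Q(\boldsymbol y|\boldsymbol x)\ge\frac{e^{-\Delta-1/2}}{\sqrt{1+a\kappa^2Nd}}\ \prod_{t=1}^TP(y_t|\theta\cdot x_t)\ \prod_{i=1}^d\frac{\sqrt{2\pi}\,\varphi(w_i)}{\sqrt{1+aS_i}} .$$

Multiply both sides by $\prod_i\mathbf 1\{w_i\in\mathcal I_i\}/|\mathcal I_i|$, read as zero if some copy gives up. Then integrate over $\boldsymbol w$ and $\boldsymbol y$, and average over $\omega$.

By (6), the left side becomes at most $1$. On the right side, the $w_i$ are independent standard normals, and a probe of copy $i$ has latent value $o+\zeta+hw_i$. The blocks are therefore independent runs of the experiment in Lemma 3.4, and they contribute $\Lambda^d$. Hence

$$\Delta\ge d\log\Lambda-\tfrac12-\tfrac12\log(1+a\kappa^2Nd).$$

For large $d$ this exceeds $\delta d$ with $\delta=\frac12\log\Lambda>0$. $\square$

## 4 Relationships to Minimax Procedures

With known inputs, the best strategy is the normalized maximum a posteriori density $M/\int M\,d\mu$ [Shtarkov, 1987; Kakade, Seeger and Foster, 2005]. When the integral is finite, this strategy has the constant penalized regret

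$$R^*(\boldsymbol K)=\log\int M\,d\mu .$$

So $a_{\rm fix}$ is the best constant in the inequality $R^*(\boldsymbol K)\le\frac12\log|\boldsymbol I+a\boldsymbol K|$. Equation (6) can fail for fixed-design strategies, and we now determine when they do better.

### 4.1 When Known Inputs Lower the Constant

Let $J(u)=\int\ell_y'(u)^2P(y|u)\,d\mu(y)$, using right derivatives, and let $J=\sup_uJ(u)$.

**Theorem 4.1:** *Suppose $c<\infty$. Then $J\le a_{\rm fix}\le c$, and $a_{\rm fix}=c$ if and only if $J=c$.*

The improvement comes from modifying the likelihood. The modification is a finite-difference relative of the tilting of Takeuchi and Barron [2024], at a scale chosen from the whole input sequence. Below, $Z$ is a standard normal variable.

**Lemma 4.2:** *Suppose $J<c<\infty$, and let $s_0=\sqrt{2/c}$. There is $\delta>0$ such that for each $s\in[0,s_0]$ there are conditional densities $P_s(y|u)$ with*

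$$\mathbb E\log P_s(y|u+sZ)\ge\ell_y(u)-\tfrac12(c-\delta)s^2\qquad\text{for all }y,u .$$

**Proof:** Take $P_0=P$, and assume $s>0$ below. Let the nonnegative measure $m_y$ be the second derivative of $\ell_y(u)+cu^2/2$. For $r\ge0$ put

$$D_r(y,u)=\ell_y(u+r)+\ell_y(u-r)-2\ell_y(u)+cr^2=\int(r-|u-v|)_+\,m_y(dv). \tag{7}$$

Let $\mathbb E_u$ denote expectation over $y\sim P(\cdot|u)$. All implied constants below are uniform in $u$.

*Moments.* The function $\psi(r)=\ell_y(u+r)-\ell_y(u)+cr^2/2$ is convex and vanishes at $0$. With $W=\max\{\psi(2s_0),\psi(-2s_0)\}\ge0$, it follows that

$$|\psi(r)|\le\frac{|r|\,W}{2s_0}\quad(|r|\le2s_0),\qquad\mathbb E_ue^W\le2e^4. \tag{8}$$

For $|r|\le s_0$, the variable $U=\ell_y(u+r)-\ell_y(u)$ thus satisfies $|U|\le|r|(W+2)/(2s_0)$, and so $\mathbb E_u|U|^3e^{|U|}=O(|r|^3)$. Since $\mathbb E_ue^U=1$, Taylor expansion gives

$$0\le-\mathbb E_uU=\mathbb E_u[e^U-1-U]=2\,\mathbb E_u(e^{U/2}-1)^2+O(|r|^3)\le\tfrac12Jr^2+O(|r|^3).$$

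For the last step, write $\sqrt{P(y|u+r)}-\sqrt{P(y|u)}$ as the integral of $\frac12\ell_y'\sqrt P$ and apply Cauchy–Schwarz. Adding the estimates for $r$ and $-r$ yields

$$(c-J)r^2-O(r^3)\le\mathbb E_uD_r\le cr^2 .$$

Fix $\epsilon\in(0,1)$ so that $\mathbb E_uD_{\epsilon s}\ge\frac12(c-J)\epsilon^2s^2$ for all $s\le s_0$. Put

$$\gamma=\frac{(c-J)\epsilon^2}{4c},\qquad H_s=D_{\epsilon s}-\gamma D_s .$$

Then $\mathbb E_uH_s\ge\gamma cs^2$ and $|H_s|\le D_s\le sW/s_0$. By (8), for all sufficiently small $\eta\in(0,\frac12]$, uniformly in $s\le s_0$,

$$\mathbb E_ue^{-\eta H_s}\le1-\eta\gamma cs^2+O(\eta^2s^2)\le e^{-\eta\gamma cs^2/2}. \tag{9}$$

*Smoothing.* Define the continuous functions

$$j(z)=\mathbb E\big[(\epsilon-|z+Z|)_+-\gamma(1-|z+Z|)_+\big],\qquad k(z)=\tfrac12\mathbb E(|Z|-|z|)_+>0 .$$

For $|z|\ge1$, the first term of $j$ is at most $\epsilon^2\varphi(|z|-\epsilon)$. The subtracted term is at least a positive constant times $\varphi(|z|-\frac{1+\epsilon}2)$. Thus $j<0$ outside a compact set, and we can fix $\eta>0$ such that both (9) and $\eta j\le k$ hold.

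Evaluate $\eta j\le k$ at $z=(u-v)/s$, multiply by $s$, and integrate against $m_y(dv)$. By (7),

$$\eta\,\mathbb EH_s(y,u+sZ)\le\tfrac12\mathbb ED_{s|Z|}(y,u)=\mathbb E\ell_y(u+sZ)-\ell_y(u)+\tfrac12cs^2. \tag{10}$$

These expectations are finite because $\ell_y$ is bounded above and is bounded below by a quadratic.

Finally, let $P_s(y|u)=P(y|u)e^{-\eta H_s(y,u)}/\mathbb E_ue^{-\eta H_s}$. Inequalities (9) and (10) give the claim with $\delta=\eta\gamma c$. $\square$

**Proof of Theorem 4.1:** Theorem 2.1 gives $a_{\rm fix}\le c$.

For the lower bound, fix $u$ and a small $\epsilon>0$, and take the inputs $x_t=ue_0+\sqrt\epsilon\,e_t$. Compare with $\theta_0=1$ and $\theta_t=\sqrt\epsilon\,\ell'_{y_t}(u)$. Since $\ell_y(u+s)\ge\ell_y(u)+s\ell_y'(u)-cs^2/2$,

$$M(\boldsymbol y)\ge e^{-1/2}\prod_tP(y_t|u)\exp\{\tfrac12\epsilon(1-c\epsilon)\ell'_{y_t}(u)^2\}.$$

If $a>a_{\rm fix}$, then integration and Hadamard's inequality give

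$$e^{-1/2}\big(1+\tfrac12\epsilon(1-c\epsilon)J(u)\big)^T\le(1+aTu^2)^{1/2}(1+a\epsilon)^{T/2}.$$

Take $T$-th roots, let $T\to\infty$, and then let $\epsilon\to0$. This yields $J(u)\le a$, so $J\le a_{\rm fix}$.

It remains to show that $J<c$ implies $a_{\rm fix}<c$. We use the variational argument of Kakade and Ng [2004]. Let

$$a=\max\{c/2,\ c-\delta\},\qquad\boldsymbol\Sigma=(\boldsymbol I+a\boldsymbol X^\top\boldsymbol X)^{-1},\qquad s_t^2=x_t^\top\boldsymbol\Sigma x_t\le1/a\le s_0^2 .$$

Define $Q(\boldsymbol y|\boldsymbol x)=\mathbb E\prod_tP_{s_t}(y_t|\vartheta\cdot x_t)$ with $\vartheta\sim\mathcal N(0,\boldsymbol I)$. For any $\theta$, change measure to $\mathcal N(\theta,\boldsymbol\Sigma)$ and apply Jensen's inequality and Lemma 4.2:

$$-\log Q(\boldsymbol y|\boldsymbol x)\le-\sum_t\ell_{y_t}(\theta\cdot x_t)+\frac a2\sum_ts_t^2+\frac12\Big(\|\theta\|^2-\operatorname{tr}(\boldsymbol I-\boldsymbol\Sigma)-\log|\boldsymbol\Sigma|\Big).$$

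Since $a\sum_ts_t^2=\operatorname{tr}(\boldsymbol I-\boldsymbol\Sigma)$, this is (2) with $a<c$. $\square$

### 4.2 A Characterization of Gaussian Regression

Kakade, Seeger and Foster [2005, Corollary 4.4] proved that, for Gaussian noise, the online Bayesian strategy has penalized regret exactly $R^*(\boldsymbol K)$ on every sequence. We obtain a converse.

**Corollary 4.3:** *Let $P(y|u)=p(y-u)$, where $p$ is not Gaussian and $c<\infty$. There are $\delta',\kappa>0$ such that the following holds for the linear kernel on the ball of radius $\kappa$ in an infinite-dimensional Hilbert space. For all large $T$, every online strategy has penalized regret at least $R^*(\boldsymbol K)+\delta'T$ on some sequence.*

**Proof:** Let $V=-\log p$. Its second derivative is the measure $c\,dz-m$, where $m\ge0$, and $m\ne0$ because $p$ is not Gaussian. Since $J=\int pV'^2\le c$, the function $pV'$ is integrable, so it tends to zero along sequences going to $\pm\infty$. Integrating by parts along these sequences gives $J=c-\int p\,dm<c$. By Theorem 4.1 we can choose $a$ with $a_{\rm fix}<a<c$. Now apply Theorem 3.1 with $d=\lfloor T/N\rfloor$. $\square$

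### 4.3 Exact Constants for Robust Regression

For some noise models we can compute $a_{\rm fix}$, even when $c=\infty$.

**Theorem 4.4:** *Let $P(y|u)=p(y-u)$ with $p=p(0)e^{-V}$, where $V$ is even and convex and $\sqrt V$ is concave on $[0,\infty)$. Then $a_{\rm fix}=2\pi p(0)^2$.*

The upper bound compares determinants with the Gaussian measures of disjoint regions. This idea is due to Ivanov [2026], who used it to bound projections of the cross-polytope. We combine it with a transport map.

**Proof:** For $T=1$ and $\boldsymbol K=(k)$, the choice $f(x_1)=y$ gives $\int M\ge p(0)\sqrt{2\pi k}$. Letting $k\to\infty$ proves the lower bound.

For the upper bound, let $\phi$ be the $\mathcal N(0,\sigma^2)$ density with $\sigma^{-2}=2\pi p(0)^2$, so that $\phi(0)=p(0)$. Let $\tau$ be the increasing map carrying $p$ to $\phi$. It is odd and continuously differentiable. We claim that

$$\phi(\tau(z))\,\tau'(z)=p(z),\qquad\phi(\tau(z))\ge p(z). \tag{11}$$

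The identity is the change of variables formula. For the inequality, put $\alpha(z)=\sigma\sqrt{2V(z)}$ for $z\ge0$, so that $p(z)=\phi(\alpha(z))$. The function $\alpha$ is a concave increasing bijection of $[0,\infty)$, so its inverse is convex. If $z\sim p$, then $\alpha(|z|)$ has density $2\phi\cdot(\alpha^{-1})'$, while $\tau(|z|)$ has density $2\phi$. The ratio of these densities is nondecreasing, so the first variable stochastically dominates the second. Comparing quantiles gives $\alpha\ge\tau$ on $[0,\infty)$, which proves (11). In particular, $\tau$ is $1$-Lipschitz.

We may assume that $\boldsymbol K$ is invertible, since replacing it by $\boldsymbol K+\epsilon\boldsymbol I$ can only increase $M$. Then

$$M(\boldsymbol y)=\max_{\boldsymbol u}\ e^{-\boldsymbol u^\top\boldsymbol K^{-1}\boldsymbol u/2}\prod_tp(y_t-u_t).$$

The unique maximizer $\boldsymbol u=\boldsymbol K\boldsymbol g$ is characterized by $g_t\in\partial V(\xi_t)$ for all $t$, where $\boldsymbol\xi=\boldsymbol y-\boldsymbol u$.

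Every real $r$ splits uniquely as $\xi(r)+g(r)$ with $g(r)\in\partial V(\xi(r))$. Here $\xi$ is the proximal map of $V$, and both $\xi$ and $g$ are nondecreasing and $1$-Lipschitz. Applying these functions coordinatewise, define

$$Y(\boldsymbol r)=\boldsymbol\xi+\boldsymbol K\boldsymbol g,\qquad\tilde Y(\boldsymbol r)=\tau(\boldsymbol\xi)+\boldsymbol K\boldsymbol g .$$

Both maps are Lipschitz. By the characterization of the maximizer, $Y$ is a bijection of $\mathbb R^T$. The map $\tilde Y$ is injective. Indeed, if two points have the same image, the differences of their components satisfy

$$\Delta\boldsymbol g\cdot\Delta\tau(\boldsymbol\xi)+\Delta\boldsymbol g^\top\boldsymbol K\Delta\boldsymbol g=0 .$$

The first term is nonnegative by monotonicity. So $\Delta\boldsymbol g=0$, and then $\Delta\boldsymbol\xi=0$.

Expand the Jacobian of $Y$ in the principal minors $|\boldsymbol K_A|\ge0$, $A\subseteq\{1,\ldots,T\}$, with $|\boldsymbol K_\emptyset|=1$. The change of variables formula for injective Lipschitz maps gives

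$$\int M=\int e^{-\boldsymbol g^\top\boldsymbol K\boldsymbol g/2}\sum_A|\boldsymbol K_A|\prod_{t\in A}p(\xi_t)g'(r_t)\prod_{t\notin A}p(\xi_t)\xi'(r_t)\ d\boldsymbol r. \tag{12}$$

By Theorem 2.1 for Gaussian noise, the $\mathcal N(0,\boldsymbol K+\sigma^2\boldsymbol I)$ density at $\tilde Y(\boldsymbol r)$ is at least

$$|\boldsymbol I+\sigma^{-2}\boldsymbol K|^{-1/2}\,e^{-\boldsymbol g^\top\boldsymbol K\boldsymbol g/2}\prod_t\phi(\tau(\xi_t)).$$

This density has mass at most one on the image of $\tilde Y$. Changing variables in the same way,

$$|\boldsymbol I+\sigma^{-2}\boldsymbol K|^{1/2}\ge\int e^{-\boldsymbol g^\top\boldsymbol K\boldsymbol g/2}\sum_A|\boldsymbol K_A|\prod_{t\in A}\phi(\tau(\xi_t))g'(r_t)\prod_{t\notin A}\phi(\tau(\xi_t))\tau'(\xi_t)\xi'(r_t)\ d\boldsymbol r .$$

By (11), the right side dominates (12) term by term. $\square$

**Example 4.5:** For logistic noise, $p(0)=1/4$ and $V(z)=2\log\cosh(z/2)$. Concavity of $\sqrt V$ is the inequality $2VV''\le V'^2$, which reduces to $\log(1+s)\le s$ with $s=\sinh^2(z/2)$. Hence $a_{\rm fix}=\pi/8$, while $a_{\rm on}=V''(0)=1/2$.

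For Laplace noise, $p(z)=\frac12e^{-|z|}$. A learner who knows the inputs can guarantee regret at most $\frac12\|f\|_K^2+\frac12\log|\boldsymbol I+\frac\pi2\boldsymbol K|$ for every kernel, and $\pi/2$ is the best such constant. By Corollary 3.2, an online learner cannot give this guarantee with any finite number in place of $\pi/2$.
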